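# Particle Swarm Optimization – A Short Proof of the Variance Convergence Theorem in Stagnation

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

A basic question about Particle Swarm Optimization (PSO) is which parameters make the spread of a particle's position settle down. It has an exact answer when the swarm is in stagnation, that is, when the personal best position $P_i$ and the global best position $P_g$ do not move. With fixed real parameters $\{\omega,c_1,c_2,a,b\}$ and no clamping, each coordinate of each particle then obeys

$$V_{t+1}=\omega V_t+c_1r_{1,t}(P_i-X_t)+c_2r_{2,t}(P_g-X_t),\tag{1}$$

$$X_{t+1}=aX_t+bV_{t+1},\tag{2}$$

where the numbers $r_{j,t}$ are independent and uniform on $[0,1]$.

Jiang, Luo and Yang found the necessary and sufficient condition under which the variance of $X_t$ is guaranteed to converge to an explicit value (Jiang et al., 2007a, Theorem 3). Their proof derives a third-order recurrence for the variance and locates the roots of its characteristic cubic. It also needs a separate convergence theorem for the expectation.

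This paper proves their theorem without any characteristic equation. The proof covers both directions and the value of the limit, for all real parameters and all initial states that have finite variance and are independent of the later random numbers. It rests on two short identities:

- The first is a completion of squares. Under the convergence condition, it shows that any two trajectories driven by the same random numbers merge, and that one particular trajectory has constant mean and variance. Every trajectory therefore has that mean and variance in the limit.
- The second is a $2\times2$ determinant. When the condition fails, one of the two identities gives a quantity that never decreases, so the initial state cannot be forgotten.

Section 2 reviews earlier work. Section 3 contains the proof, which uses no outside result beyond elementary properties of expectation. Section 4 gives consequences for parameter selection, Section 5 compares the proof with earlier ones, and Section 6 concludes.

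## 2. Related Works

Jiang, Luo and Yang treated the case $a=b=1$ (Jiang et al., 2007b) and the general case (Jiang et al., 2007a). Poli studied the linear system satisfied by the first and second moments (Poli, 2009). Later analyses of moment recurrences allow the best positions to be random (Bonyadi & Michalewicz, 2016; Cleghorn & Engelbrecht, 2018). That extension is not considered here.

A recent derivation of the stability region for $a=b=1$ and $c_1=c_2$ checks the four Schur–Jury inequalities for the cubic (Andriciuc et al., 2026, Lemma 2.1). Those authors also compute the stationary correlation of consecutive positions, which is the number $k$ used below.

Lyapunov functions have been applied to PSO as well (Kadirkamanathan et al., 2006; Gerwien et al., 2020). The sufficient conditions obtained there cover only part of the exact region. Borghi, Huang and Kim use a quadratic Lyapunov function for a regularized model under a small-noise assumption (Borghi et al., 2026).

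The closest earlier method comes from outside PSO. Shaikhet obtained exact mean-square stability conditions for homogeneous linear stochastic difference equations from a matrix Lyapunov equation (Shaikhet, 1997). The quadratic form $L_t$ below is, up to scale, a solution of an equation of that kind, so the form itself is not new. Related exact criteria are known in terms of a noise gain (Willems & Blankenship, 1971) and for autoregressions with random coefficients (Nicholls & Quinn, 1982).

Two further ideas are borrowed. The number $k$ and the product $\gamma$ in Eq. (10) come from the description of an autoregression by its partial autocorrelations (Barndorff-Nielsen & Schou, 1973). Comparing two trajectories driven by the same noise is standard for iterated random maps (Diaconis & Freedman, 1999). The contribution of this paper is to combine these ideas into a short, complete proof.

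## 3. Convergence Analysis of a Stagnating Particle

Write $E$ for expectation and $D$ for variance. Replacing $V,c_1,c_2$ by $bV,bc_1,bc_2$, we may take $b=1$, as in (Jiang et al., 2007a). Put

$$\beta=a\omega,\qquad \psi=a+\omega-\frac{c_1+c_2}{2},\qquad Q=\frac{c_1P_i+c_2P_g}{2},\qquad R=\frac{c_1^2+c_2^2}{12}.$$

Jiang et al. write $\varpi$ for $\beta$. They state their condition through the value at $1$ of their cubic $f$, which is

$$f(1)=(1-\beta)\left[(1+\beta)^2-\psi^2\right]-(1+\beta)R.\tag{3}$$

Here $f(1)$ is only a name for this number.

Since $V_t=X_t-aX_{t-1}$, Eqs. (1) and (2) give, for $t\ge1$,

$$X_{t+1}=\psi X_t-\beta X_{t-1}+Q+N_t,\tag{4}$$

where

$$N_t=c_1\left(r_{1,t}-\tfrac12\right)(P_i-X_t)+c_2\left(r_{2,t}-\tfrac12\right)(P_g-X_t).$$

A *start* is a square-integrable pair $(X_0,X_1)$ independent of the random numbers of steps $t\ge1$. A *trajectory* is the solution of Eq. (4) from some start. All its terms are square-integrable, because the $r_{j,t}$ are bounded. From step 1 on, a trajectory is the run of Eqs. (1) and (2) with position $X_1$ and velocity $X_1-aX_0$. So it makes no difference whether one ranges over starts or over initial positions and velocities.

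The factors $r_{j,t}-\frac12$ have mean $0$ and variance $\frac1{12}$, and are independent of each other and of the past. Hence $N_t$ has mean zero given the past, and

$$EN_t^2=Eh(X_t)=R\,DX_t+h(EX_t),\qquad h(x)=\frac{c_1^2(P_i-x)^2+c_2^2(P_g-x)^2}{12}.\tag{5}$$

### 3.1 Two identities for the second moments

Consider any square-integrable sequence such that, for $t\ge1$,

$$Y_{t+1}=\psi Y_t-\beta Y_{t-1}+M_t,\qquad E(M_tY_t)=E(M_tY_{t-1})=0.\tag{6}$$

Eq. (4) supplies two examples.

- **A centred trajectory**, $Y_t=X_t-EX_t$. Here $M_t=N_t$, so $EM_t^2=R\,EY_t^2+h(EX_t)$.
- **A difference**, $Y_t=X_t-X_t^*$, of two trajectories that use the same random numbers and whose starts are jointly independent of those numbers. Here $M_t=-\left[c_1(r_{1,t}-\frac12)+c_2(r_{2,t}-\frac12)\right]Y_t$, so $EM_t^2=R\,EY_t^2$.

Let $s_t=EY_t^2$ and $p_t=E(Y_tY_{t-1})$. By Eq. (6),

$$p_{t+1}=\psi s_t-\beta p_t,\qquad s_{t+1}=\psi^2s_t-2\psi\beta p_t+\beta^2s_{t-1}+EM_t^2.\tag{7}$$

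Define

$$G_t=s_ts_{t-1}-p_t^2,\tag{8}$$

which is nonnegative by the Cauchy–Schwarz inequality. When $\beta\ne-1$, define also

$$L_t=s_t-2k\beta p_t+\beta^2s_{t-1},\qquad k=\frac{\psi}{1+\beta},\tag{9}$$

$$\gamma=(1-\beta^2)(1-k^2),\qquad \delta=\gamma-R.\tag{10}$$

Substituting $\psi=k(1+\beta)$ in Eq. (3) gives $f(1)=(1+\beta)\delta$.

**Lemma 1.** Every sequence as in Eq. (6) satisfies

$$L_{t+1}=L_t-\gamma s_t+EM_t^2\qquad(\text{if }\beta\neq-1),\tag{11}$$

$$G_{t+1}=\beta^2G_t+s_t\,EM_t^2.\tag{12}$$

Moreover, $L_t\ge0$ if $|k|\le1$.

**Proof:** Complete the square in Eq. (9) in its two possible ways:

$$L_t=E(kY_t-\beta Y_{t-1})^2+(1-k^2)s_t,$$

$$L_{t+1}=E(Y_{t+1}-k\beta Y_t)^2+\beta^2(1-k^2)s_t.$$

The first line shows that $L_t\ge0$ if $|k|\le1$. Since $\psi=k+k\beta$, Eq. (6) reads

$$Y_{t+1}-k\beta Y_t=(kY_t-\beta Y_{t-1})+M_t.$$

So the two expected squares differ by $EM_t^2$, which proves Eq. (11). For Eq. (12), insert Eq. (7) in $s_{t+1}s_t-p_{t+1}^2$. The terms containing $\psi$ cancel. □

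### 3.2 Convergence of the expectation

The main proof does not use this subsection. It is included to show that Lemma 1 also gives the expectation theorem (Jiang et al., 2007a, Theorem 1).

**Theorem 1.** The sequence $\{EX_t\}$ has the same finite limit for every start if and only if

$$-1<\beta<1\quad\text{and}\quad 2(1-\omega)(a-1)<c_1+c_2<2(1+\omega)(1+a).$$

The limit is then $m=Q/(1+\beta-\psi)$.

**Proof:** The second condition says that $|\psi|<1+\beta$. So the two conditions together say that $|\beta|<1$ and $|k|<1$. If they hold, apply Eq. (11) to $Y_t=EX_t-m$, with $M_t=0$. It gives $\gamma\sum_{t\ge1}Y_t^2\le L_1$ with $\gamma>0$, so $Y_t\to0$.

Conversely, suppose there is a common limit. Let $Y_t$ be the difference of the expectations from the starts $(0,1)$ and $(0,0)$. It satisfies Eq. (6) with $M_t=0$ and tends to zero. By induction, $Y_{t+1}^2-Y_{t+2}Y_t=\beta^t$, so $|\beta|<1$. Since $L_1=1$ and $L_t\to0$, Eq. (11) forces $\gamma>0$. Hence $|k|<1$. □

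### 3.3 Convergence of the variance

To write out the limit, put

$$u=2(1-a)(1-\omega),\qquad S=u+c_1+c_2=2(1+\beta-\psi),\qquad \Delta=P_g-P_i.$$

The following is Theorem 3 of (Jiang et al., 2007a). Their hypothesis $R>0$ is not needed.

**Theorem 2.** Fix any real $a,\omega,c_1,c_2,P_i,P_g$. The sequence $\{DX_t\}$ has the same finite limit for every start if and only if

$$-1<\beta<1\quad\text{and}\quad f(1)>0.\tag{13}$$

In that case $EX_t\to m=(c_1P_i+c_2P_g)/S$, and $DX_t$ converges to

$$\begin{aligned}DX&=\frac{(1+\beta)\,h(m)}{f(1)}\\&=\frac{1+\beta}{12S^2f(1)}\Big[2c_1^2c_2^2\Delta^2+2uc_1c_2(c_2P_g-c_1P_i)\Delta+u^2(c_1^2P_i^2+c_2^2P_g^2)\Big].\end{aligned}\tag{14}$$

**Proof:** *Sufficiency.* Assume (13). Then $\delta>0$, so $\gamma>0$ and $|k|<1$. Thus $L_t\ge0$ and $S=2(1+\beta)(1-k)>0$. Put $v=h(m)/\delta\ge0$.

*Step 1: one trajectory has constant mean and variance.* Since $|k|<1$, there is a pair $(X_0^*,X_1^*)$ with both means $m$, both variances $v$ and covariance $kv$, for example a Gaussian pair. Take it independent of everything else, and let $X_t^*$ be its trajectory. As $m=\psi m-\beta m+Q$, Eq. (4) gives $EX_t^*=m$ for all $t$.

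For the centred trajectory, suppose that $s_{t-1}=s_t=v$ and $p_t=kv$, as is true at $t=1$. Eqs. (7) and (11) give

$$p_{t+1}=(\psi-\beta k)v=kv,\qquad L_{t+1}-L_t=-\delta v+h(m)=0.$$

By Eq. (9), the difference $L_{t+1}-L_t$ now equals $s_{t+1}-v$. So $s_{t+1}=v$, and by induction $DX_t^*=v$ for all $t$.

*Step 2: every trajectory merges with it.* Let $X_t$ be any trajectory, driven by the same random numbers as $X_t^*$. For the difference $X_t-X_t^*$, Eq. (11) reads $L_{t+1}=L_t-\delta s_t$. Hence, for every $n$,

$$\delta\sum_{t=1}^{n}E(X_t-X_t^*)^2=L_1-L_{n+1}\le L_1.$$

So $E(X_t-X_t^*)^2\to0$. The square root of this quantity bounds both $|EX_t-m|$ and $|\sqrt{DX_t}-\sqrt v|$, by the Cauchy–Schwarz and triangle inequalities. Therefore $EX_t\to m$ and $DX_t\to v$.

This is the first line of Eq. (14). The second follows on substituting $P_i-m=(uP_i-c_2\Delta)/S$ and $P_g-m=(uP_g+c_1\Delta)/S$ in $h(m)$.

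*Necessity.* Suppose that $DX_t\to v<\infty$ for every start. Take $X_0,X_1$ independent, each of variance $K$, and apply Lemma 1 to the centred trajectory.

If $|\beta|\ge1$, Eq. (12) shows that $G_t$ never decreases. Thus

$$K^2=G_1\le G_t\le s_ts_{t-1}\to v^2.$$

If $|\beta|<1$ and $f(1)\le0$, then $\delta\le0$, and Eq. (11) gives $L_{t+1}-L_t=-\delta s_t+h(EX_t)\ge0$. Thus

$$K\le L_1\le L_t\le s_t+2|k\beta|\sqrt{s_ts_{t-1}}+\beta^2s_{t-1}\to(1+2|k\beta|+\beta^2)v.$$

Both are impossible for large $K$, since $v$ does not depend on $K$. So (13) holds. □

## 4. Consequences for Parameter Selection

Theorem 2 shows that parameters violating (13) cannot guarantee a common limit. The same identities show that, apart from a boundary case, they cannot even guarantee a bounded variance.

**Corollary 1.** Suppose that $R>0$ and that (13) fails.

1. If $c_1c_2\Delta\ne0$, then $\{DX_t\}$ is unbounded for every start.
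2. If $|\beta|\ge1$ or $f(1)<0$, then $\{DX_t\}$ is unbounded for some start.

**Proof:** Apply Lemma 1 to the centred trajectory. If $s_t$ is bounded, so are $G_t$ and, where defined, $L_t$.

In part 1, $\eta=\min h$ is positive, and $s_t\ge EN_{t-1}^2\ge\eta$ for $t\ge2$. If $|\beta|\ge1$, then $G_{t+1}\ge G_t+\eta^2$ for $t\geq2$. Otherwise $\delta\le0$ and $L_{t+1}\ge L_t+\eta$. Either way $s_t$ is unbounded.

In part 2, take $X_0,X_1$ independent with variance $1$. If $|\beta|\ge1$, then $G_1=1$ and $G_{t+1}\ge G_t+Rs_t^2$. Otherwise $\delta<0$, $L_1\ge1$ and $L_{t+1}\ge L_t+|\delta|s_t$. If $s_t$ were bounded, the increments would be summable, so $s_t\to0$. Then the nondecreasing sequence $G_t$ or $L_t$ would tend to $0$, although it is at least $1$. □

The boundary exception does occur. For $a=1$, $\omega=0$, $c_1=3$, $c_2=0$, we have $f(1)=0$ and

$$X_{t+1}-P_i=(1-3r_{1,t})(X_t-P_i).$$

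The random factor has mean $-\frac12$ and second moment $1$, so $DX_t\to E(X_1-P_i)^2$. The variance always converges, but its limit depends on the start. This is why Theorem 2 must refer to a common limit, as the original statement does by naming its value.

For the usual choice of parameters, Theorem 2 gives the familiar region (Jiang et al., 2007b; Poli, 2009).

**Corollary 2.** Let $a=1$ and $c_1=c_2=c\ne0$. The variance has the same finite limit for every start if and only if $-1<\omega<1$ and $0<c<12(1-\omega^2)/(7-5\omega)$. The limit is

$$DX=\frac{c(1+\omega)\Delta^2}{4\left[12(1-\omega^2)-c(7-5\omega)\right]}.$$

**Proof:** Here $6f(1)=c\left[12(1-\omega^2)-c(7-5\omega)\right]$ and $h(m)=c^2\Delta^2/24$. □

Whenever (13) holds, the convergence is geometric. Indeed, for the difference in Step 2 and $t\ge2$,

$$L_{t+1}\le L_t\le2(s_t+s_{t-1})=\frac2\delta\,(L_{t-1}-L_{t+1}).$$

So $L_{t+1}\le L_{t-1}/(1+\delta/2)$, while $s_t\le L_t/\delta$. This is only a bound on the rate. Jiang et al. tune parameters by the largest root of their cubic, which is not part of the theorem and is not computed here.

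## 5. Comparison of Proofs

Table 1 sets the steps of the original proof beside their replacements.

| Task | Jiang et al. (2007a) | This paper |
|---|---|---|
| Convergence of the mean | Separate theorem, with cases for real and complex roots | By-product of Step 2 |
| Second-moment dynamics | Elimination to a forced third-order recurrence | Lemma 1 |
| Stability | Location of three roots, in four cases | One telescoping sum |
| Value of the limit | Fixed point of the third-order recurrence | $\delta v=h(m)$ |
| Necessity | Root criterion | Monotonicity of $G_t$ or $L_t$ |

Table 1. Steps in the two proofs of the variance theorem

The Schur–Jury route (Andriciuc et al., 2026) keeps the cubic. Even for $a=1$ and $c_1=c_2$, it needs several polynomial estimates to show that two of the four inequalities follow from the others.

The general Lyapunov and noise-gain criteria avoid the cubic. To derive Theorem 2 from them, one must prove the criterion, find when the noise-free recurrence is stable, and solve a matrix equation or sum a squared impulse response. One must then treat the forcing $h(EX_t)$, which varies with time. In Section 3 the Lyapunov form appears directly as a sum of two squares, so its sign and its exact decrease can be read off. Comparison with $X_t^*$ removes the forcing. Only the first two moments of $X_t^*$ have to be constant, so no invariant distribution is constructed.

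## 6. Conclusion

For a particle in stagnation with fixed parameters and a square-integrable start, the variance theorem of Jiang, Luo and Yang follows from one completion of squares and one determinant. The proof puts their condition and limit in the form

$$|\beta|<1,\qquad R<(1-\beta^2)(1-k^2),\qquad DX=\frac{h(m)}{(1-\beta^2)(1-k^2)-R}.$$

At each step, damping removes $(1-\beta^2)(1-k^2)\,DX_t$ from $L_t$, and the random numbers add $R\,DX_t+h(EX_t)$. The limiting variance is the value at which the two balance.
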